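# On the Worst-Case Complexity of Shape-Changing Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Burdakov, Gong, Yuan and Zikrin solve the limited-memory trust-region subproblem in closed form by aligning a box with the eigenvectors of the L-BFGS matrix. Their $(P,\infty)$ norm differs from the Euclidean norm by a factor of order $\sqrt m$, where $m$ is the memory. We ask whether the method pays for this factor in iterations. We work with smooth strongly convex functions of sufficiently large condition number $\kappa$, in exact arithmetic and unrestricted dimension, with an initial radius and scaling of natural size. For $m\ge4$, the worst-case number of iterations needed to reduce the optimality gap by a factor $\epsilon\le 1/2$ is $\Theta(m\kappa\ln(1/\epsilon))$, provided that $\kappa\ln(1/\epsilon)$ exceeds a constant multiple of $\ln m$. With unlimited memory it is $\epsilon^{-\Theta(\kappa)}$. The lower bounds hold on runs in which every quasi-Newton matrix is arbitrarily close to the true Hessian. With unlimited memory and a fixed initial matrix, the Euclidean method needs only $O(\kappa\ln(1/\epsilon))$ iterations, so the norm alone makes an exponential difference. Rescaling the box and capping the eigenvalues gives the latter bound for every $m$ and keeps the closed form.

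**Keywords:** Trust-Region Methods; Limited Memory Methods; Shape-Changing Norm; Worst-Case Complexity.

**Mathematics Subject Classification:** 90C06, 90C53, 90C60.

## 1 Introduction

This paper concerns the minimization of a twice continuously differentiable function $f$ on $\mathbb R^n$ that satisfies

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \mu>0,\qquad \kappa=L/\mu. \tag{1}$$

At a point $x_k$ with gradient $g_k$, a trust-region method obtains its trial step from

$$\min_{\|s\|_k\le\Delta_k}\ q_k(s)=g_k^Ts+\tfrac12s^TB_ks. \tag{2}$$

Let $B_k$ be a limited-memory BFGS (L-BFGS) matrix with $m$ stored pairs. Burdakov, Gong, Yuan and Zikrin [5], following [6], use its eigenvectors to define two shape-changing norms, called $(P,\infty)$ and $(P,2)$. The first gives (2) a closed-form solution. It underlies the reference algorithm of their experiments and has since been used in [2, 3, 4].

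Convergence is proved in [5] through the equivalence of these norms with the Euclidean norm. For $(P,\infty)$ the equivalence factor is at most $\sqrt{2m+1}$. Our aim is to decide whether this factor really slows the method down.

If the axes of the box could be chosen freely, a loss would be easy to produce, as it is for sign gradient descent [1]. Here, however, the axes are eigenvectors of a matrix built from the method's own steps. On convex functions the BFGS update corrects its own errors [7, 17], and it might correct an unfavorable orientation as well. We show that it need not.

Existing trust-region complexity bounds treat bounded model Hessians [8], limited-memory updates under generalized smoothness [11], and growing model Hessians [12, 14]. In the last case the deterioration comes from large matrices $B_k$. Line-search BFGS started from $LI$ needs $O(\kappa\ln(1/\epsilon))$ iterations [10, 13]. We know of no earlier lower bound that isolates the effect of a shape-changing norm.

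With $T=\kappa\ln(1/\epsilon)$, our bounds on the number of iterations are as follows.

| Matrices | $(P,\infty)$ norm | Euclidean or $(P,2)$ norm |
|---|---|---|
| BFGS with a fixed initial matrix | $e^{\Theta(T)}$ | $O(T)$ |
| L-BFGS with capped eigenvalues | $\Theta(mT)$ | $O(T)$ |
| L-BFGS | $\Theta(mT)$ | $O(mT)$, sharpness not settled |

The lower bounds require $\kappa$ to exceed a constant. For finite memory they also require $m\ge4$ and $T\ge C\ln m$. They are the main contribution.

Section 2 specifies the algorithm, and Section 3 gives the upper bound. Section 4 shows how to steer the BFGS update, which is used in Section 5 to prove the lower bound. Section 6 treats the other norms, and Section 7 concludes.

## 2 Algorithm

Each accepted step $s$ gives a pair $(s,y)$, where $y$ is the change in the gradient. The matrix $B_k$ results from $\delta_kI$ by applying

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty} \tag{3}$$

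with the last $m$ pairs, or with all pairs if there are fewer. We allow $m=\infty$. The scalar $\delta_k$ either stays equal to $\delta_0$ or, as in [5], equals $y^Ty/s^Ty$ for the latest pair.

The stored vectors span an invariant subspace of $B_k$ of dimension $r\le2\min(k,m)$. Let $P_\parallel=[p_1,\dots,p_r]$ be an orthonormal eigenbasis of this subspace, with eigenvalues $\lambda_i$. Let $P_\perp$ be an orthonormal basis of its complement, on which $B_k=\delta_kI$. With $\|\cdot\|$ denoting the Euclidean norm, the norms of [5] are

$$\|s\|_{P,\infty}=\max(\|P_\parallel^Ts\|_\infty,\|P_\perp^Ts\|),\qquad \|s\|_{P,2}=\max(\|P_\parallel^Ts\|,\|P_\perp^Ts\|).$$

Both are at most $\|s\|$. Moreover, $\|s\|^2\le(r+1)\|s\|_{P,\infty}^2$ and $\|s\|^2\le2\|s\|_{P,2}^2$.

Let $p_{r+1}$ be the unit vector along $P_\perp P_\perp^Tg_k$, or zero if that vector vanishes, and let $\lambda_{r+1}=\delta_k$. For the $(P,\infty)$ norm, the solution of (2) is

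$$s_k=-\sum_{i=1}^{r+1}\operatorname{sign}(p_i^Tg_k)\,\min\left(\frac{|p_i^Tg_k|}{\lambda_i},\Delta_k\right)p_i. \tag{4}$$

A component is *clipped* if the minimum equals $\Delta_k$.

**Algorithm 1** (from [5]). Fix $0\le\tau_1<\tau_2<\frac12<\tau_3<1$ and $0<c_1<c_2\le\frac12<c_3<1<c_4$. For $k=0,1,\dots$:

1. Solve (2) for $s_k$, and set $\rho_k=(f(x_k+s_k)-f(x_k))/q_k(s_k)$.
2. If $\rho_k\ge\tau_1$, accept the step and update the matrix. Otherwise keep the point and the matrix.
3. If $\rho_k<\tau_2$, set $\Delta_{k+1}=\min(c_1\Delta_k,c_2\|s_k\|_k)$. If $\rho_k\ge\tau_3$ and $\|s_k\|_k\ge c_3\Delta_k$, set $\Delta_{k+1}=c_4\Delta_k$. Otherwise keep the radius.

Throughout we assume

$$0<\delta_0\le L,\qquad \|g_0\|/L\le\Delta_0\le\|g_0\|/\mu. \tag{5}$$

By (1), every pair satisfies $0<y^Ty\le Ls^Ty$. Hence

$$0\prec B_k\preceq(\min(k,m)+1)LI. \tag{6}$$

In the *capped* variant, each $\lambda_i$ in the model is replaced by $\min(\lambda_i,2\max_{j\le k}\delta_j)$. Then $B_k\preceq2LI$.

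For $0<\epsilon\le\frac12$ we write

$$F_k=f(x_k)-\min f,\qquad T=\kappa\ln(1/\epsilon),\qquad S_m(N)=\sum_{j=1}^N\frac1{\min(j,m)}.$$

The positive constants $c$, $C$ and $\kappa_0$ depend only on the parameters $\tau_i$ and $c_i$. The first two may change from line to line.

## 3 Upper complexity bound

Call iteration $k$ *successful* if $\rho_k\ge\tau_2$. Let $Q_k$ be the number of successful iterations before iteration $k$. The next lemma adapts the usual counting argument [8].

**Lemma 1** *Suppose that numbers $A_k\in[L,3(k+1)L]$ satisfy*

$$-q_k(s_k)\ge\tfrac18\|g_k\|\min(\Delta_k,\|g_k\|/A_k),\qquad L\|s_k\|^2\le A_k\|s_k\|_k^2. \tag{7}$$

*Put $U_k=\sqrt{2\mu F_k}/\Delta_k$ and $\tau_4=(1-\tau_3)/4$. Then:*

*(a) $\rho_k\ge\tau_3$ whenever $\|s_k\|_k\le\tau_4\|g_k\|/A_k$.*

*(b) $U_0\le L$. After a successful iteration $U_{k+1}\le U_k$, and after any other $U_{k+1}\le CA_k$.*

*(c) If $F_N>\epsilon F_0$, then*

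$$\sum_{k<N\ \mathrm{successful}}\frac{L}{\max(U_k,A_k)}\le CT,\qquad k+1\le C(Q_k+T)\quad(k\le N). \tag{8}$$

*Proof.* Since $B_k\succ0$, we have $f(x_k+s_k)-f(x_k)-q_k(s_k)\le L\|s_k\|^2/2$. With $t=A_k\|s_k\|_k/\|g_k\|$, condition (7) gives $1-\rho_k\le4t^2/\min(t,1)$. This proves (a).

The quantity $\sqrt{2\mu F_k}$ is nonincreasing and at most $\|g_k\|$. A successful iteration does not reduce the radius. After any other, (a) gives $\Delta_{k+1}\ge c_1\|s_k\|_k\ge c_1\tau_4\|g_k\|/A_k$. Together with (5), this proves (b).

At a successful iteration, $F_k-F_{k+1}\ge\tau_2\mu F_k/(4\max(U_k,A_k))$. Summing the resulting bounds on $\ln(F_k/F_{k+1})$ gives the first inequality in (8).

By (b), $U_k\le C(k+1)L$. Using (5) and $\|g_0\|^2\le2LF_0$, we obtain

$$c_1^{Q_k-k}c_4^{-Q_k}\le\Delta_0/\Delta_k\le C(k+1)\kappa^{3/2}\epsilon^{-1/2}.$$

Taking logarithms and absorbing $\ln(k+1)$ gives the second inequality. □

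**Theorem 2** *Consider Algorithm 1 with the Euclidean, $(P,2)$ or $(P,\infty)$ norm, capped or not. If $F_N>\epsilon F_0$, then $S_m(N)\le CT$.*

*Proof.* Since $\|g_k\|_k\le\|g_k\|$, the Euclidean Cauchy point is feasible. Therefore [9],

$$-q_k(s_k)\ge\tfrac12\|g_k\|\min(\Delta_k,\|g_k\|/\|B_k\|). \tag{9}$$

By (6), condition (7) holds with $A_k=3\min(k+1,m)L$. This sequence is nondecreasing, so $U_k\le CA_k$.

By (8), the $i$-th successful iteration has $k+1\le C(i+\lceil T\rceil)$. The sum in (8) then gives $S_m(Q_N+\lceil T\rceil)\le\lceil T\rceil+CT$. Finally, $N\le C(Q_N+\lceil T\rceil)$ and $S_m$ is subadditive. □

## 4 Steering the BFGS update

For $H=B^{-1}$, formula (3) reads [16]

$$H^+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$

The *compression* of a matrix to a subspace is the restriction of its quadratic form to that subspace. The first statement below is a classical property of the update.

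**Lemma 3** *$H^+$ is the only symmetric matrix that maps $y$ to $s$ and has the same compression to $s^\perp$ as $H$.*

*Suppose that a subspace $E$ contains $s$ and $y$, and that this compression is block diagonal for $(E\cap s^\perp)\oplus E^\perp$. Then $H^+$ is block diagonal for $E\oplus E^\perp$. Its $E^\perp$ block is that of $H$. Its $E$ block depends only on the pair and on the compression of $H$ to $E\cap s^\perp$.*

*Proof.* The formula shows that $H^+$ has both properties. They determine it because $\mathbb R^n=s^\perp+\mathbb Ry$. The block diagonal matrix obtained by updating within $E$ alone has the same two properties. □

We need two kinds of update. Both satisfy $y^Ty=s^Ty$, so for $\delta_0=1$ both scaling rules give $\delta_k=1$.

The first couples the direction of a step to other directions. Let $s=-\Delta u$ with $\|u\|=1$, and let $M$ be the compression of $H$ to $u^\perp$. For any $z\perp u$, Lemma 3 shows that

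$$y=-\Delta\frac{u-M^{-1}z}{1+\|M^{-1}z\|^2}\quad\text{gives}\quad H^+=\begin{pmatrix}1+z^T(M^{-1}+M^{-2})z&z^T\\ z&M\end{pmatrix} \tag{10}$$

on $\mathbb Ru\oplus u^\perp$.

The second makes the new gradient an eigenvector.

**Lemma 4** *Let $\bar s$ and $\bar g+\bar s$ be nonzero. Suppose that the angle between $-\bar s$ and $\bar g+\bar s$ is less than $\pi/2$ and is not $\pi/4$. For $(g,s,D)$ near $(\bar g,\bar s,0)$, with $D$ symmetric, there are $y$ and $\nu$, analytic in these data, such that $y^Ty=s^Ty$ and the update $I+D^+$ of $H=I+D$ satisfies*

$$D^+(g+y)=\nu(g+y).$$

*Put $\hat s=s/\|s\|$ and $\Pi=I-\hat s\hat s^T$, and write $(g+s)/\|g+s\|=\alpha\hat s+v$ with $v\perp s$. Up to errors $O(\|\Pi D\Pi\|^2)$,*

$$\nu=\frac{v^TDv}{\|v\|^2-\alpha^2},\qquad D^+=\Pi D\Pi+\hat sz^T+z\hat s^T,\qquad z=\frac{\nu v-\Pi Dv}{\alpha}. \tag{11}$$

*Proof.* For an unknown vector $z$, set $D^+=\Pi D\Pi+\hat sz^T+z\hat s^T$ and $y=(I+D^+)^{-1}s$. By Lemma 3, it suffices to solve

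$$y^TD^+y=0,\qquad (D^+-\nu I)(g+y)=0$$

for small $(z,\nu)$. These equations involve $D$ only through $\Pi D\Pi$, and $(z,\nu)=0$ solves them when $\Pi D\Pi=0$. Their linearization there is

$$\hat s^Tz=0,\qquad v^Tz=\nu\alpha,\qquad \alpha z+\Pi Dv=\nu v.$$

Since $\alpha\ne0$ and $\alpha^2\ne\|v\|^2$, this system has the unique solution (11). The analytic implicit function theorem completes the proof. □

## 5 Lower complexity bound

In this section the index $j$ counts accepted steps only.

**Theorem 5** *Let $4\le m\le\infty$, $\kappa\ge\kappa_0$, $N\ge1$ and $\epsilon'>0$. There are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ satisfying (1), and initial data satisfying (5), for which Algorithm 1 with the $(P,\infty)$ norm produces*

$$F_j\ge e^{-CS_m(j)/\kappa}F_0,\qquad \|B_j-\nabla^2f(x_j)\|\le\epsilon'\mu\qquad(0\le j\le N).$$

*This holds for both scaling rules, with or without the cap, and for every choice of eigenvectors.*

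The function will be a small perturbation of $\frac12\|x\|^2$, together with steep walls that no accepted point touches. Every few steps, the gradient lies close to one eigenvector but has $d$ further components that are large enough to be clipped. The trial step is then a corner of length $\sqrt{d+1}\,\Delta$ that advances only $O(\Delta)$ downhill. A wall rejects it unless $\Delta=O(\|g\|/(dL))$. We keep $d$ of order $\min(j,m)$.

As is customary for such examples [8], we prescribe the iterates first and interpolate afterwards. Compactly supported perturbations of a quadratic are also used in [15] to realize BFGS trajectories.

Take $\mu=\frac12$, $L=\kappa/2$, $K=L-2$, $\delta_0=1$ and $\Delta_0=1/L$. Let $x_0=g_0$ be a coordinate vector.

### 5.1 The limit path

A *move* consists of two accepted steps. It is either a *writing move* or a *corner move*, and it belongs to a *group* $\ell\ge1$. Let

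$$R=\lfloor(m+8)/12\rfloor,\qquad d_\ell=\min(2^{\ell-1},R).$$

Phase $\ell$ has $d_{\ell+1}$ rounds. Each round consists of:

1. a writing move of group $\ell$;
2. a corner move of group $\ell$;
3. a writing move of group $\ell+1$, omitted in the first round of the phase.

We use finitely many phases, enough to cover $N$ steps. Each writing move is assigned a new coordinate vector $e$, and this fixes $n$.

All moves of group $\ell$ lie within $6(d_\ell-1)+6d_{\ell+1}-2\le m$ consecutive steps. If $d_\ell<R$, the first $\ell$ phases have at most $24d_\ell$ steps. Also $R\ge m/24$. Hence a step $j$ of phase $\ell$ satisfies

$$d_\ell\ge\min(j+1,m)/24. \tag{12}$$

We now define points $\bar x_j$, starting from $x_0$, and planned radii. Every accepted step multiplies the radius by $c_4$. Suppose that a move starts at $\bar x$ with radius $\Delta$, and put $u=\bar x/\|\bar x\|$. Its first step is $-\Delta u$ and leads to a point $Xu$.

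In a writing move, the second step has radius $\Delta'=c_4\Delta$ and equals $-\sqrt2\Delta'u$.

In a corner move, put $d=d_\ell$. The second step follows $i$ rejections and has radius $\Delta'=c_1^ic_4\Delta$, where $i\ge0$ is the least integer with $c_1\Delta'<200X/(Kd)$. Thus

$$i\ge1\quad\Longrightarrow\quad Kd\Delta'\ge200X. \tag{13}$$

Let $e$ be the coordinate vector of the preceding writing move. For an acute angle $\phi$ with $\frac14\le\sqrt d\tan\phi\le\frac12$, set

$$p=\cos\phi\,u+\sin\phi\,e,\qquad w=\sin\phi\,u-\cos\phi\,e. \tag{14}$$

The second step is $\bar s=-\Delta'(p+\sqrt d\,w)$. Its component $b=e^T\bar s$ is positive, and

$$0<-u^T\bar s\le\tfrac32\Delta',\qquad b^2\ge d\Delta'^2/5. \tag{15}$$

Each step reduces $\|\bar x\|$ by at most $\frac32$ times its radius. From one corner step to the next, the radius is multiplied by $c_4$ at most six times and $d$ at most doubles. The same holds before the first corner step, where $\Delta_0\le1/K$ and $d=1$. For large $\kappa_0$, every radius used at a point $\bar x$ of phase $\ell$ therefore satisfies

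$$\Delta\le\frac{C\|\bar x\|}{Kd_\ell}\le\frac{\|\bar x\|}{10d_\ell}. \tag{16}$$

It follows that $\bar s^T(\bar x+\bar s)<0$ for every step, so $\|\bar x_j\|$ decreases strictly. By (12) and (16),

$$\|\bar x_j\|^2\ge e^{-CS_m(j)/\kappa}. \tag{17}$$

It remains to choose the angles. Let $\psi$ be the angle between $-\bar s$ and $Xu+\bar s$ in a corner move. With $\vartheta=\arctan\sqrt d-\phi$,

$$\tan\psi=\frac{\sin\vartheta}{\cos\vartheta-\sqrt{d+1}\,\Delta'/X}.$$

Define

$$\zeta=\frac{1-d\tan^2\phi}{d+1},\qquad \nu_0=-\tan^2\phi,\qquad \nu_1=\frac{\zeta\tan^2\psi}{\tan^2\psi-1},\qquad \nu_2=\frac{-\zeta}{\tan^2\psi-1}.$$

The numbers $X$ and $\Delta'$ are known before $\phi$ is chosen, so these formulas define meromorphic functions of $\phi$. As $\phi\to\pi/2$, the expression for $\tan\psi$ has a finite nonzero limit by (16), and all three $\nu_i$ are unbounded. Hence none of them is constant.

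We can therefore choose $\phi$ so that $\psi\ne\pi/4$ and

$$\text{none of }\nu_0,\nu_1,\nu_2\text{ equals }0,\ 1,\text{ or the }\nu_2\text{ of an earlier move.} \tag{18}$$

Note also that $\nu_1\nu_2<0$. The limit path is now fixed.

### 5.2 Block structure and limited memory

For a small parameter $h>0$, we shall construct pairs $(s_j,y_j)$ such that $x_{j+1}=x_j+s_j$ and $g_{j+1}=g_j+y_j$ satisfy

$$x_j=\bar x_j+O(h),\qquad g_j=\bar x_j+O(h). \tag{19}$$

Constants in $O(\cdot)$ may depend on everything except $h$.

From now on, $u=g/\|g\|$ at the start of a move. We maintain an orthogonal decomposition

$$u^\perp=Z\oplus G_1\oplus G_2\oplus\cdots,$$

where $Z$ is spanned by the unused coordinate vectors and each $G_\ell$ is initially zero. A writing move of group $\ell$ begins by transferring its vector $e$ from $Z$ to $G_\ell$.

In every move of group $\ell$, the first step is parallel to $u$, and both pairs lie in $E=\mathbb Ru\oplus G_\ell$. Afterwards $G_\ell$ becomes the orthogonal complement of the new gradient in $E$.

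Let $H^{[i]}$ be the matrix obtained from $I$ with the pairs constructed so far whose index is at least $i$. We claim that at the start of every move its compression to $u^\perp$ is block diagonal and is the identity on $Z$.

Indeed, assume this at the start of a move. Since the first step is parallel to $u$, Lemma 3 applies to the first update, and then to the second. After either update, $E$ is invariant and the other blocks are unchanged. This proves the claim by induction.

The same argument shows that the $E$ block depends only on those pairs of group $\ell$ whose index is at least $i$. A group lasts at most $m$ steps. Consequently, **until a group is finished, its block in $H_j=B_j^{-1}$ is the same as in the full-memory matrix $H^{[0]}$**. Discarding pairs affects only finished groups.

### 5.3 The two moves

Let $\eta_\ell=a^\ell h^2$, with $a>1$ to be chosen in Section 5.4. Write the $G_\ell$ block of $H^{[0]}$ as $I+\eta_\ell D_\ell$.

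For $d=d_\ell$, fix a symmetric $d\times d$ matrix

$$\Gamma=\begin{pmatrix}0&l^T\\ l&\operatorname{diag}(\xi_1,\dots,\xi_{d-1})\end{pmatrix}$$

with simple eigenvalues, whose unit eigenvectors all have first component $1/\sqrt d$. To obtain one, express a traceless diagonal matrix with distinct entries in an orthonormal basis starting with $(1,\dots,1)^T/\sqrt d$, and diagonalize the trailing block. For $d=1$, take $\Gamma=0$.

We maintain the following property.

**(S)** At the start of each round of phase $\ell$, the eigenvalues of $D_\ell$ are $1+h\xi_i+O(h^2)$ for $1\le i<d$, together with $\nu_2+O(h)$ for each earlier corner move of the group.

Steps are computed from (4) with the planned radii. An eigenvalue of $H_j$ is *active* if $g_j$ has a nonzero component in its eigenspace. We shall check that, for $j\ge1$, all active eigenvalues are simple and differ from $1$. Their eigenvectors are then columns of $P_\parallel$ up to sign, and no other term contributes to (4).

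Each move ends with the gradient an eigenvector. By (16), the next step is then $-\Delta u$, as required. This also holds at $j=0$.

**Writing move.** Its purpose is to append an eigenvalue $\lambda+O(h^2)$ to $D_\ell$. The $d-1$ moves made in phase $\ell-1$ use $\lambda=1+h\xi_i$, which establishes (S) for the first round. The move preceding a corner move uses $\lambda=1-\tan^2\phi$.

Take $\beta>0$ with $\eta_\ell\lambda\le\beta^2\le\eta_\ell\lambda+h^4$, and apply (10) with $z=\beta e$. The plane spanned by $u$ and $e$ is invariant, with block

$$\begin{pmatrix}1+2\beta^2&\beta\\ \beta&1\end{pmatrix}.$$

Its eigenvalues are $1+\beta^2\pm\beta\sqrt{1+\beta^2}$. Its eigenvectors make angles $\pm\frac\pi4-\frac12\arctan\beta$ with $u$, measured towards $e$.

By (16), both components of the new gradient $g'$ are clipped. The second step $s'$ thus has length $\sqrt2\Delta'$, and $-s'$ makes the angle $-\frac12\arctan\beta$ with $u$. Since $e^Tg'>0$ by (10), the vectors $s'$ and $g'$ are not parallel.

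Within the plane, the compression to $s'^\perp$ is the mean of the two eigenvalues, namely $1+\beta^2$. Apply Lemma 4 in this plane to obtain $y'$. Here $v=O(\beta)$, so (11) gives $\nu=O(\beta^4)$. By the trace, the other eigenvalue of $D^+$ is

$$\beta^2+O(\beta^4)=\eta_\ell(\lambda+O(h^2)).$$

Its eigenvector is $e+O(h)$. The desired eigenvalue has been appended, and (19) is preserved.

We have $\nu\ne0$. Otherwise $y'^TD^+y'=0$ would make $y'$ parallel to $g'+y'$, and then $s'=y'$ would be parallel to $g'$. Thus $\nu$ is an analytic function of $\beta$ that vanishes at $0$ but not identically.

By Lemma 3, the eigenvalues of $H_j$ outside the plane do not depend on $\beta$. We choose $\beta$ in its interval so that $1+\nu$ differs from all of them.

**Corner move.** Let $t=e+O(h)$ be the eigenvector just written. Let $t_1,\dots,t_{d-1}$ be orthonormal eigenvectors for the eigenvalues $1+h\xi_i+O(h^2)$ in (S). Apply (10) with

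$$z=\eta_\ell\Big(-\tan\phi\;t+\frac h{\sin\phi}\sum_il_it_i\Big).$$

The span of $u,t,t_1,\dots,t_{d-1}$ is invariant. Write its block as $I+\eta_\ell D$, and define $p,w$ by (14) with $t$ in place of $e$. Up to $O(h^2)$, the compression of $D$ to the plane of $u$ and $t$ is

$$\begin{pmatrix}0&-\tan\phi\\ -\tan\phi&1-\tan^2\phi\end{pmatrix}=\nu_0pp^T+ww^T.$$

Since $u=\cos\phi\,p+\sin\phi\,w$, in the basis $(p;\,w,t_1,\dots,t_{d-1})$ we have

$$D=\begin{pmatrix}\nu_0&O(h)\\ O(h)&I+h\Gamma\end{pmatrix}+O(h^2).$$

The spectra of the two diagonal blocks stay apart. An orthogonal transformation $I+O(h)$ therefore removes the off-diagonal blocks and changes the diagonal ones by $O(h^2)$.

So $D$ has simple eigenvalues. Its eigenvectors are $p+O(h)$ and $\tilde p_i+O(h)$, where $\tilde p_1,\dots,\tilde p_d$ are those of $\Gamma$. By the choice of $\Gamma$,

$$\sum_i\tilde p_i=\sqrt d\,w,\qquad \tilde p_i^Tu=\frac{\sin\phi}{\sqrt d}\ge\frac1{5d}.$$

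The new gradient lies in this subspace and equals $Xu+O(h)$. By (16), all its $d+1$ components are clipped at every planned radius. The step for radius $\Delta'$ is therefore

$$s'=-\Delta'(p+\sqrt d\,w)+O(h).$$

The trial steps planned for rejection are $\theta s'$ with $\theta\ge1/c_1>2$.

Now apply Lemma 4 to $\eta_\ell D$ in these coordinates, and write the new block as $I+\eta_\ell D^+$. Split the subspace into the plane of $u,t$ and the span of the $t_i$.

The components of $\hat s$ and $v$ in the second summand are $O(h)$. Hence so are those of $D\hat s$, of $Dv$, and of the vector $z$ in (11) formed with $D$. Formula (11), whose error after division by $\eta_\ell$ is $O(h^2)$, gives three conclusions:

- The off-diagonal blocks of $D^+$ are $O(h)$.
- Its second diagonal block is $I+h\operatorname{diag}(\xi_i)+O(h^2)$.
- Its plane block is within $O(h)$ of the result of (11) for $\nu_0pp^T+ww^T$ and the limit data.

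In the last item, the compression to the line orthogonal to $p+\sqrt d\,w$ is $\zeta$. Also $\|v\|=\sin\psi$ and $\alpha=-\cos\psi$. So (11) gives $\nu=\nu_1$, and by the trace the other eigenvalue is $\zeta-\nu_1=\nu_2$.

By (18), the spectra of the two diagonal blocks again stay apart. The eigenvalues of $D^+$ are thus

$$\nu_1+O(h),\qquad \nu_2+O(h),\qquad 1+h\xi_i+O(h^2).$$

The new gradient is an eigenvector for the first. The others remain in $D_\ell$. Hence (S) and (19) are preserved.

### 5.4 Simplicity of the active eigenvalues

Between moves, the $G_\ell$ block of every $H^{[i]}$ is within $C'\eta_\ell$ of the identity for small $h$, where $C'$ depends only on the limit path.

To see this, note that a complete writing move merely appends an eigenvalue within $2\eta_\ell$ of $1$. Every pair of the group, other than the first pair of a writing move, has $\|y-s\|/\|s\|$ at most a constant times $\eta_\ell$. That constant is determined by the limit path. The update is smooth and maps $I$ to $I$ when $y=s$, so the bound follows by induction over the finitely many pairs.

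After the first update of a writing move, the active eigenvalues are at distance of order $h$ from $1$, while all others are within $O(h^2)$. The second update was handled by the choice of $\beta$.

In a corner move of group $\ell$, the active eigenvalues are $1+\eta_\ell(\nu+o(1))$ with $\nu\in\{1,\nu_0,\nu_1\}$. They are simple within the subspace of the move. The eigenvalues outside that subspace are of three types:

- Those on $Z$ and in earlier groups are within $C'\eta_\ell/a$ of $1$.
- Those in group $\ell+1$ equal $1+a\eta_\ell(1+o(1))$.
- Those in group $\ell$ equal $1+\eta_\ell(\nu_2+o(1))$ for earlier values $\nu_2$.

By (18), none of these coincides with an active eigenvalue if we first take $a$ large and then $h$ small. This justifies our use of (4). It also shows that $B_j=I+O(h)$, so the cap is never used.

### 5.5 The objective function

For each corner move, with coordinate vector $e$ and displacement $b$, choose $W_b\in C^\infty(\mathbb R)$ such that

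$$0\le W_b''\le1,\qquad W_b=0\ \text{on }(-\infty,\tfrac54b],\qquad W_b''=1\ \text{on }[\tfrac32b,\infty).$$

Let $\chi$ be a smooth function, supported in the unit ball and equal to $1$ near the origin. Fix $\varrho>0$ smaller than one third of all distances among the points $\bar x_j$ and $0$. Define

$$f(x)=\tfrac12\|x\|^2+K\sum_{\text{corner moves}}W_b(e^Tx)+\sum_j\chi\Big(\frac{x-x_j}{\varrho}\Big)(g_j-x_j)^T(x-x_j).$$

By (19), the last sum and its first two derivatives are $O(h)$. The walls $W_b$ act on distinct coordinates. For small $h$, condition (1) therefore holds, and $\min f=f(0)=0$.

The coordinate $e^T\bar x_j$ is zero before its corner step and equals $b$ just after it. Each later step multiplies it by a factor in $(0,1)$. So all walls vanish near every $x_j$, and

$$f(x_j)=\tfrac12\|x_j\|^2,\qquad \nabla f(x_j)=g_j,\qquad \nabla^2f(x_j)=I.$$

Every trial step has $(P,\infty)$ norm equal to its radius. For a step planned for acceptance, $\rho\to1$ as $h\to0$. It is thus accepted, and the radius is multiplied by $c_4$.

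For a step $\theta s'$ planned for rejection, we have $\theta>2$ and hence $(\theta-\frac32)^2\ge\theta/8$. By (15) and (13), the limit of the change in $f$ is at least

$$-\tfrac32\theta\Delta'X+\tfrac K2(\theta-\tfrac32)^2b^2\ \ge\ \theta\Delta'\Big(\frac{Kd\Delta'}{80}-\frac32X\Big)>0.$$

It is thus rejected, and the radius is multiplied by $c_1$.

By induction, Algorithm 1 follows the construction for small $h$. Since $F_j/F_0=\|x_j\|^2$, Theorem 5 follows from (17) and (19). □

### 5.6 The worst-case complexity

Let $N_m$ be the supremum, over all dimensions, functions (1), initial data (5) and choices of eigenvectors, of the number of iterations that the $(P,\infty)$ method needs to reach $F_k\le\epsilon F_0$.

**Corollary 6** *Let $4\le m\le\infty$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\frac12$. For either scaling rule, with or without the cap,*

$$cT\le S_m(N_m)\le CT.$$

*In particular, $N_\infty=\epsilon^{-\Theta(\kappa)}$. For finite $m$ and $T\ge C\ln m$, we have $N_m=\Theta(m\kappa\ln(1/\epsilon))$.*

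*Proof.* The displayed bounds follow from Theorems 5 and 2. The remaining statements follow, for large $\kappa_0$, from

$$\max(\ln N,N/m)\le S_m(N)\le1+\ln\min(N,m)+N/m.\qquad\square$$

In the constructed run, $P_\perp^Tg_j=0$ for $j\ge1$. The lower bound on the iteration count therefore also covers the dense initialization of [2], which changes only the eigenvalue on $P_\perp$. Since $y_j=s_j+O(h)$, all pairs also pass the curvature test used in [5].

## 6 Alternative norms

### 6.1 The Euclidean norm with unlimited memory

For $m=\infty$, the bound (6) grows linearly and Theorem 2 gives only exponential complexity. For the Euclidean norm this is far from sharp. We show this by carrying the trace argument of Powell [17] and Byrd and Nocedal [7] over to trust-region steps.

**Theorem 7** *Let $m=\infty$ and $\delta_k\equiv\delta_0$, without the cap. With the Euclidean or the $(P,2)$ norm, Algorithm 1 reaches $F_k\le\epsilon F_0$ within $CT$ iterations.*

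*Proof.* The first accepted step is parallel to $g_0$, so every later gradient lies in the span of the stored vectors. The two methods therefore coincide, and we consider the Euclidean one.

Its step satisfies $(B_k+\sigma_kI)s_k=-g_k$, where $\sigma_k\ge0$ and $\sigma_k=0$ unless $\|s_k\|=\Delta_k$ [9]. Put

$$\alpha_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad A_k=\max(\alpha_k,L).$$

We have $-q_k(s_k)=\frac12s_k^TB_ks_k+\sigma_k\|s_k\|^2$, and one of $\|B_ks_k\|$ and $\sigma_k\|s_k\|$ is at least $\|g_k\|/2$. This proves (7), and Lemma 1 applies by (6).

An interior step has $\|s_k\|\ge\|g_k\|/\alpha_k$. If $U_k\ge A_k/\tau_4$, the step is therefore on the boundary, and Lemma 1(a) shows that the radius is multiplied by $c_4$. Together with Lemma 1(b), this gives

$$U_{k+1}\le U_k/c_4+CA_k. \tag{20}$$

The number $\alpha_k$ is a mean of the eigenvalues with weights $\lambda_i(p_i^Tg_k)^2/(\lambda_i+\sigma_k)^2$. A rejection increases $\sigma_k$, which multiplies these weights by factors increasing in $\lambda_i$. Hence $A_k\le A_{k+1}$ after a rejection, and then $U_{k+1}\le CA_{k+1}$.

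Suppose that $F_N>\epsilon F_0$ and that $J$ of the first $N$ steps are accepted. By (3), the matrix $B_0-B_N$ has at most $J$ positive eigenvalues. Each is at most $\delta_0\le L$. Taking traces in (3) gives

$$\sum_{\text{accepted}}\alpha_k\le JL+\operatorname{tr}(B_0-B_N)\le2JL.$$

An accepted iteration is the initial one, or follows a rejection, or follows another accepted iteration. In the first two cases $U_k\le CA_k$, and in the third we use (20). Summation gives

$$\sum_{\text{accepted}}(U_k+A_k)\le CJL.$$

The Cauchy–Schwarz inequality and (8) now yield $Q_N^2\le CJT\le C(Q_N+T)T$. Thus $Q_N\le CT$, and $N\le CT$ by (8). □

### 6.2 A separable norm with no memory factor

The loss in Theorem 5 arises because the box can reach much farther across the gradient than along it. Rescaling its sides prevents this. Put

$$\omega_i^2=\frac{(p_i^Tg_k)^2}{\|g_k\|^2}+\frac1{r+1},\qquad \|s\|_{P,g}=\max\left(\max_{i\le r}\frac{|p_i^Ts|}{\omega_i},\ \frac{\|P_\perp^Ts\|}{\omega_{r+1}}\right).$$

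For this norm, (2) is solved by (4) with $\omega_i\Delta_k$ in place of $\Delta_k$. The weights and the cap cost $O(r)$ additional operations.

**Theorem 8** *For every $m$ and either scaling rule, the capped variant of Algorithm 1 with the $(P,g)$, $(P,2)$ or Euclidean norm reaches $F_k\le\epsilon F_0$ within $CT$ iterations.*

*Proof.* We have $\omega_i\ge|p_i^Tg_k|/\|g_k\|$ and $\sum_i\omega_i^2=2$. All three norms therefore satisfy $\|g_k\|_k\le\|g_k\|$ and $\|s\|^2\le2\|s\|_k^2$. By (9), condition (7) holds with $A_k=2L$. Lemma 1 gives $U_k\le CL$, and then (8) gives $Q_N\le CT$ and $N\le CT$ whenever $F_N>\epsilon F_0$. □

## 7 Conclusions

Under the conditions of Corollary 6, the $(P,\infty)$ method pays the square of its norm-equivalence factor in the worst case, even when its Hessian approximations are almost exact. With unlimited memory and a fixed initial matrix, this separates it exponentially from the Euclidean method. Theorem 8 shows that a closed-form step does not require such a loss.

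These results concern Algorithm 1 in exact arithmetic. The example has tightly clustered eigenvalues, and $\kappa_0$ is large. It does not model the numerical rank threshold or the initial line search in the code of [5], and it does not conflict with the good performance reported there.

Two questions remain open here. One is whether the slowdown occurs on quadratic functions. The other is whether the uncapped Euclidean method with finite memory also loses a factor $m$, through large eigenvalues of $B_k$.
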